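# Exact and Optimal Hilbert Space Expansions of Matérn Covariance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The Hilbert space method of Solin and Särkkä approximates an isotropic covariance function by $\sum_j S(\sqrt{\lambda_j})\,\phi_j(x)\,\phi_j(x')$, where $S$ is the spectral density and the Laplace eigenpairs do not depend on the hyperparameters. The series has a boundary error, which is usually reduced by enlarging the domain. This paper determines when the error can be removed altogether. Let $D\subset\mathbb R^d$ be bounded and open, and consider Matérn covariance functions with smoothness $\nu$ and two or more length-scales $\ell_1>\ell_2>\cdots$. A single system of solutions of $-\nabla^2\phi_j=\lambda_j\phi_j$ can make the formula exact on $D$ for all of them if and only if $\nu+d/2$ is an integer and $\sum_i\ell_i<\infty$. One such system, an analogue of a Gaussian quadrature rule, has the fewest terms below every frequency. A geometric sequence of length-scales gives a system whose full series has any prescribed relative accuracy for all Matérn covariance functions with smoothness and length-scale below given bounds. If $\partial D$ has measure zero, then for each $m$ there is one set of $m$ eigenpairs whose trace-norm error is $1+o(1)$ times the Karhunen–Loève error as $m\to\infty$, uniformly over this family. On an interval we give exact systems in closed form.

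**Keywords** Gaussian process regression · Laplace operator · Gaussian quadrature · Karhunen–Loève expansion · reduced-rank approximation

## 1 Introduction

Gaussian process (GP) regression places a Gaussian prior with covariance function $k$ on an unknown function $f$ and conditions it on $n$ noisy values (Rasmussen and Williams 2006). Direct inference takes $O(n^3)$ operations, and this cost recurs for every value of the hyperparameters that is tried. Reduced-rank methods replace $k$ by a sum of $m$ products. On a region $D$, the best such sum in the trace norm is the truncated Karhunen–Loève expansion, but its basis changes with the hyperparameters.

Solin and Särkkä (2020) proposed the approximation

$$
\widetilde k_m(x,x')=\sum_{j=1}^m S(\sqrt{\lambda_j})\,\phi_j(x)\,\phi_j(x'), \tag{1}
$$

where $(\lambda_j,\phi_j)$ are the Dirichlet eigenpairs of $-\nabla^2$ on a domain containing $D$. The hyperparameters enter only through a diagonal matrix, so the data have to be read only once. The method is now widely used in probabilistic programming (Riutort-Mayol et al. 2023).

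Its weakness is the artificial boundary, whose effect remains when $m=\infty$. The original analysis bounds this effect on a box of half-width $L$ by $O(1/L)$. Exponentially decaying bounds are now known for this basis (Zhu and Li 2026) and for its periodic counterpart (Greengard et al. 2023). For a Matérn covariance function with length-scale $\ell$, they ask for a margin of order $\ell\log(1/\varepsilon)$ around the data to reach accuracy $\varepsilon$. The basis must resolve the whole margin down to the finest scale of interest.

In this work we keep formula (1) and change the eigenpairs. We ask whether the formula can be exact for a whole family of covariance functions, and how much accuracy is lost by fixing the basis. There are three main results, valid in every dimension.

1. For two or more decreasing Matérn length-scales $\ell_i$, an exact system of eigenpairs exists on a bounded open set precisely when $\nu+d/2$ is an integer and $\sum_i\ell_i<\infty$. We construct the exact system with the fewest terms below every frequency (Theorems 2 and 3).
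2. One system has relative error at most $\varepsilon$, before truncation, for all Matérn covariance functions with $\nu\le\nu_{\max}$ and $\ell\le\ell_{\max}$. Here $\nu+d/2$ need not be an integer. The margin is replaced by an additive number of terms that is polylogarithmic in $\ell_{\max}$, $1/\varepsilon$ and the cut-off frequency (Theorem 4).
3. If $\partial D$ has measure zero, a basis chosen for the rank $m$ attains the Karhunen–Loève error up to a factor $1+o(1)$, uniformly over the same family (Theorem 7).

Section 2 constructs the expansions and classifies the exact cases. Section 3 describes their use in regression, and Section 4 contains the error analysis. Section 5 discusses earlier work and shows that the Dirichlet method is itself an optimal rule for covariance functions of finite range. Section 6 treats the interval and Section 7 concludes. The proofs are in the Appendix.

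## 2 Expanding the Covariance Function

In this section we regard (1) as a quadrature rule and construct the corresponding Gaussian rule. Throughout, $D\subset\mathbb R^d$ is nonempty, bounded and open, and $|D|$ is its volume. We write $\mathcal D$ for the real functions in $C_c^\infty(D)$, and $\lambda_j(D)$ for the Dirichlet eigenvalues of $D$.

### 2.1 Spectral Densities and Laplace Systems

Write the spectral density as $S(\omega)=\psi(\omega^2)$, so that

$$
k(x,x')=\frac1{(2\pi)^d}\int\psi(|\xi|^2)\,e^{\mathrm i\xi\cdot(x-x')}\,\mathrm d\xi .
$$

The Matérn covariance function with smoothness $\nu>0$ and length-scale $\ell$ has

$$
\psi(\lambda)=c\,(1+\ell^2\lambda)^{-\alpha},\qquad \alpha=\nu+d/2. \tag{2}
$$

Our $\ell$ is the length-scale of Rasmussen and Williams (2006) divided by $\sqrt{2\nu}$. The squared exponential covariance function has $\psi(\lambda)=c\,e^{-\ell^2\lambda/2}$. The constant $c>0$ plays no role.

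A *Laplace system* on $D$ consists of numbers $0\le\lambda_1\le\lambda_2\le\cdots\to\infty$ and real smooth functions with $-\nabla^2\phi_j=\lambda_j\phi_j$ in $D$. No boundary condition, normalization or orthogonality is imposed. Eigenfunctions of larger domains are examples, and so are weighted sines and cosines.

For $g\in\mathcal D$ put

$$
Q_\psi(g)=\frac1{(2\pi)^d}\int\psi(|\xi|^2)\,|\hat g(\xi)|^2\,\mathrm d\xi,
\qquad
\widetilde Q_\psi(g)=\sum_j\psi(\lambda_j)\,\langle g,\phi_j\rangle^2 . \tag{3}
$$

The system is *exact* for $\psi$ if these two expressions converge absolutely and agree for every $g\in\mathcal D$. For an integrable spectral density this is equivalent to $\widetilde k_\infty=k$ on $D\times D$ (see Lemma 10).

**Remark 1** The differential equation is forced as soon as (3) is exact for $\psi$, $\lambda\psi$ and $\lambda^2\psi$ with some $\psi>0$. Indeed, expanding the square and polarizing gives

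$$
\sum_j\psi(\lambda_j)\big(\langle\nabla^2g,\phi_j\rangle+\lambda_j\langle g,\phi_j\rangle\big)^2=0 .
$$

This applies to any expansion (1) that is exact for the smoothness values $\nu$, $\nu+1$ and $\nu+2$ at one value of $\ell$.

### 2.2 The Gauss System

A Laplace system that is exact for $\psi$ is also exact for $\lambda\psi$, because $-\nabla^2$ can be applied to both sides of the expansion. To be exact for many rational spectral densities, it is therefore enough to be exact for their product.

Let $(a_i)$ be a finite or infinite sequence of positive numbers with $\sum_i a_i<\infty$, repetitions being allowed. Let $0<\beta_i\le1$, and put

$$
W(\lambda)=\prod_i(1+a_i^2\lambda)^{-\beta_i}. \tag{4}
$$

Let $J$ be the Fourier multiplier on $L^2(\mathbb R^d)$ with symbol $W(|\xi|^2)^{1/2}$. Denote by $\mathcal H$ and $\mathcal V$ the closures of $J\mathcal D$ in $L^2(\mathbb R^d)$ and in $H^1(\mathbb R^d)$, respectively. The form $\|\nabla u\|^2$ on $\mathcal V$ is closed and densely defined in $\mathcal H$, so it defines a nonnegative self-adjoint operator $A$.

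We show below that $A$ has an orthonormal eigenbasis, $Au_j=\lambda_ju_j$. The *Gauss system* of $W$ consists of these $\lambda_j$ and the functions

$$
\phi_j=W(\lambda_j)^{-1/2}\,(Ju_j)|_D . \tag{5}
$$

For the empty product $W=1$ it is the Dirichlet system of $D$.

The size of the Gauss system is controlled by a margin that shrinks with the frequency. Define

$$
\tau(\omega)=2\sqrt3\,\sum_i\frac{a_i}{\sqrt{1+a_i^2\omega^2}},
\qquad
V(\omega)=\big|\{x+y:\ x\in D,\ |y|\le\tau(\omega)\}\big| . \tag{6}
$$

**Theorem 2** *Let $W$ be as in (4).*

*(a) The spectrum of $A$ is discrete, and the Gauss system is a Laplace system that is exact for $W$.*

*(b) For every convex $F:[0,\infty)\to[0,\infty)$,*

$$
\sum_jF(\lambda_j)\le\frac1{(2\pi)^d}\int F(|\xi|^2)\,V(|\xi|)\,\mathrm d\xi . \tag{7}
$$

*(c) Every Laplace system $(\lambda_j',\phi_j')$ on $D$ that is exact for $W$ satisfies $\lambda_j'\le\lambda_j$ for all $j$. If equality holds for all $j$, then it is the Gauss system, up to orthogonal transformations among functions with the same eigenvalue.*

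Part (c) says that no exact system has fewer terms below any given frequency. The theorem is proved in Appendix A.2.

### 2.3 When the Expansion Can Be Exact

The following classification is proved in Appendix A.3.

**Theorem 3** *Let $\nu>0$, and let $\ell_1>\ell_2>\cdots>0$ be a finite or infinite sequence with at least two terms. There is a Laplace system on $D$ that is exact for all the Matérn covariance functions with parameters $(\nu,\ell_i)$ if and only if*

$$
\nu+d/2\in\mathbb N\qquad\text{and}\qquad\sum_i\ell_i<\infty . \tag{8}
$$

*In that case the Gauss system of $W=\prod_i(1+\ell_i^2\lambda)^{-\alpha}$ is such a system, and it is extremal among all of them in the sense of Theorem 2(c).*

*A single Matérn covariance function always has an exact Laplace system. A squared exponential covariance function never has one.*

Thus, for integer $\alpha$, one basis can be exact on an arbitrarily fine geometric grid of length-scales extending down to zero. No Laplace system is exact on an interval of length-scales.

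## 3 Application to GP Regression

In this section we describe how the new eigenpairs are used and how they can be approximated.

### 3.1 Prediction and Hyperparameter Learning

Let the inputs lie in $D$ and let the noise variance be $\sigma^2$. Put $\Phi_{ij}=\phi_j(x_i)$ for $j\le m$, and

$$
Z=\Phi^{\mathsf T}\Phi+\sigma^2\operatorname{diag}\big(\psi(\lambda_j)^{-1}\big).
$$

With $\phi_*=(\phi_j(x_*))_{j\le m}$, the posterior under (1) has mean $\phi_*^{\mathsf T}Z^{-1}\Phi^{\mathsf T}y$ and variance $\sigma^2\phi_*^{\mathsf T}Z^{-1}\phi_*$.

These are the formulas of Solin and Särkkä (2020), and they do not use orthogonality. Once $\Phi$ is available, the costs are therefore unchanged: $O(nm^2)$ once, and $O(m^3)$ for each evaluation of the marginal likelihood.

### 3.2 Computing the Basis

Suppose that $(1+|\xi|^2)W(|\xi|^2)$ is integrable, and let $k_W$ be the covariance function of $W$. Choose distinct points $z_1,\dots,z_N\in D$, and let $K_0$ and $K_1$ be the matrices of $k_W$ and $-\nabla^2k_W$ at these points. The problem

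$$
K_1c=\lambda K_0c,\qquad c^{\mathsf T}K_0c=1,
$$

is the Rayleigh–Ritz method for $A$ on the span of the functions $J\delta_{z_a}$. The corresponding approximation of (5) is $W(\lambda)^{-1/2}\sum_ac_ak_W(\cdot,z_a)$.

The map $z\mapsto J\delta_z$ is continuous into $\mathcal V$, and $Jg=\int g(z)J\delta_z\,\mathrm dz$. Hence the Ritz values converge to the $\lambda_j$ along nested point sets whose union is dense in $D$. This computation involves neither the data nor the hyperparameters being fitted. The matrices become ill-conditioned, however, and we do not analyze its cost.

## 4 Convergence Analysis

In this section we first bound the error for hyperparameters at which the expansion is not exact. We then compare the truncated expansion with the Karhunen–Loève expansion. We write $k_1\preceq k_2$ when $k_2-k_1$ is a positive semidefinite kernel on $D$.

### 4.1 A Continuum of Hyperparameters

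Fix $\ell_{\max}>0$, an integer $p>d/2$ and a real number $q\ge1$. The *geometric system* is the Gauss system of

$$
W(\lambda)=\prod_{i\ge1}(1+\ell_i^2\lambda)^{-p},
\qquad
\ell_i=\ell_{\max}\Big(\frac q{q+1}\Big)^{i-1}. \tag{9}
$$

In the notation of (4), each $\ell_i$ occurs $p$ times and all $\beta_i=1$.

**Theorem 4** *Put $\varepsilon=5p\,e^{-2q}$. The geometric system has the following properties.*

*(a) For every Matérn covariance function with $\nu+d/2\le p$ and $\ell\le\ell_{\max}$,*

$$
e^{-\varepsilon}k\preceq\widetilde k_\infty\preceq e^{\varepsilon}k , \tag{10}
$$

*and for all $x,x'\in D$,*

$$
|\widetilde k_\infty(x,x')-\widetilde k_m(x,x')|\le e^{\varepsilon}2^{\alpha}(1+\ell^2\lambda_{m+1})^{-\nu}\,k(x,x). \tag{11}
$$

*(b) For every squared exponential covariance function with $\ell\le\ell_{\max}$ and all $x,x'\in D$,*

$$
|\widetilde k_\infty(x,x')-k(x,x')|\le C_{p,d}\,e^{-q/4}\,k(x,x).
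$$

*(c) If $D$ lies in a ball of radius $R$, then for every $\omega>0$,*

$$
\#\{j:\lambda_j\le\omega^2\}\le C_d\Big[(R\omega)^d+(pq)^d\log^{d+1}(2+\ell_{\max}\omega)\Big]. \tag{12}
$$

The proof is in Appendix A.4. For comparison, a box with margin $\ell_{\max}\log(1/\varepsilon)$ has of the order of $(R+\ell_{\max}\log(1/\varepsilon))^d\omega^d$ eigenvalues below a large $\omega^2$.

Because (10) is a relative bound, its consequences do not deteriorate with the amount of data.

**Corollary 5** *Under the assumptions of Theorem 4(a), take any finite set of inputs in $D$, any noise variance $\sigma^2\ge0$ and any test point in $D$. The posterior variances under $\widetilde k_\infty$ and $k$ differ by a factor of at most $e^\varepsilon$. Under the model $k$, the mean squared error of the posterior mean computed from $\widetilde k_\infty$ is at most $e^{2\varepsilon}$ times the optimal one.*

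*Proof* The posterior variance is the minimum over $c$ of

$$
\operatorname{Var}\Big[f(x_*)-\sum_ic_if(x_i)\Big]+\sigma^2|c|^2,
$$

and a minimizer gives the weights of the posterior mean. By (10), the objectives for the two models differ by a factor of at most $e^\varepsilon$ at every $c$. ∎

### 4.2 Comparison with the Karhunen–Loève Expansion

Let $\mathcal K$ and $\widetilde{\mathcal K}_m$ be the integral operators of $k$ and $\widetilde k_m$ on $L^2(D)$, and let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\mathcal K$. In the trace norm $\|\cdot\|_1$, the smallest error of any approximation of rank $m$ is $\sum_{j>m}\gamma_j$.

**Theorem 6** *Assume $|\partial D|=0$, and take a Gauss system with all $\beta_i=1$. Then $\lambda_j\le\lambda_j(D)$ for all $j$, and*

$$
\rho_m:=\sup_{j>m}\frac{\lambda_j(D)}{\lambda_j}\to1\qquad(m\to\infty).
$$

*For every Matérn covariance function,*

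$$
\|\widetilde{\mathcal K}_\infty-\widetilde{\mathcal K}_m\|_1\le\rho_m^{\alpha}\sum_{j>m}\gamma_j . \tag{13}
$$

*If the system is exact for this covariance function, then $\widetilde{\mathcal K}_\infty=\mathcal K$ and*

$$
S\big(\sqrt{\lambda_j(D)}\big)\le\gamma_j\le S\big(\sqrt{\lambda_j}\big)\qquad\text{for all }j. \tag{14}
$$

Under (8), one fixed basis is therefore both exact and asymptotically optimal at every $\ell_i$. Letting $q$ grow slowly with the rank extends the optimality to the whole family.

**Theorem 7** *Assume $|\partial D|=0$, and fix $\ell_{\max}>0$ and an integer $p>d/2$. For $m\ge3$, use the first $m$ eigenpairs of the geometric system with $q=(1+p/d)\log m$. Then, over Matérn covariance functions,*

$$
\lim_{m\to\infty}\ \sup_{\substack{0<\nu\le p-d/2\\ 0<\ell\le\ell_{\max}}}\ \frac{\|\mathcal K-\widetilde{\mathcal K}_m\|_1}{\sum_{j>m}\gamma_j}=1 . \tag{15}
$$

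Both theorems are proved in Appendix A.5.

## 5 Relationship to Other Methods

In this section we place the results among existing approximations and record the origins of the tools that we use.

### 5.1 The Dirichlet Method

The original method is the Gaussian rule for a different class of covariance functions. Let $\delta>0$ and $\Omega=\{x:\operatorname{dist}(x,D)<\delta\}$. Let $\mathcal C_\delta$ consist of the covariance functions $h*h$, where $h$ is real, radial, smooth and supported in the open ball of radius $\delta$.

**Theorem 8** *The Dirichlet eigenpairs of $\Omega$, restricted to $D$, are exact for every member of $\mathcal C_\delta$. Every Laplace system on $D$ with this property satisfies $\lambda_j'\le\lambda_j(\Omega)$ for all $j$.*

The proof is in Appendix A.6. Exactness for all of $\mathcal C_\delta$ thus costs as many terms as a fixed margin. The Matérn family needs only the shrinking margin (6).

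### 5.2 Other Fixed-Basis Methods

Gauss–Legendre features (Fink Shustin and Avron 2022), numerically constructed quadratures for univariate kernel families (Greengard 2021) and equispaced Fourier features (Greengard et al. 2023) all approximate the Fourier integral of $k$ to a tolerance. Daon and Stadler (2018) reduce boundary effects by optimizing a Robin coefficient. Kutri and Scheichl (2024) average Dirichlet and Neumann fields on a box, which gives a periodization of $k$. Kressner et al. (2020) and Khan and Saibaba (2024) compute low-rank approximations for parametric kernel families, without the diagonal form (1).

Bachmayr et al. (2018) obtain exact trigonometric expansions of Matérn fields by periodizing a smoothly truncated covariance function on a sufficiently large torus. Their weights are Fourier coefficients of the truncated function rather than values of $S$, so Theorem 3 does not apply to them. Their expansions have the optimal order of decay, with a constant that depends on the torus.

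We are not aware of an earlier version of the criterion (8), or of a hyperparameter-independent expansion with the sharp constant (15).

### 5.3 Classical Spectral Expansions

Exact sampling expansions of a single stationary process on an interval belong to the theory of Krein and de Branges (see Dym and McKean 1976). Dzhaparidze et al. (2006) developed related expansions on balls. Treating $-\nabla^2$ as a symmetric operator for the inner product of a radial kernel is a classical device in extension problems (Nussbaum 1973), and the link between Gaussian quadrature and Galerkin projection is standard (Golub and Meurant 2010). Ingerman et al. (2000) replace an exterior region by a rational approximation in their optimal finite difference grids.

The summability condition in (8) arises as in Müntz's theorem, and Appendix A.4 uses Chebyshev rational functions; for both, see Borwein and Erdélyi (1995). The passage from Lemma 12 to (7) follows Berezin's argument, as presented by Laptev (1997). The asymptotics of $\gamma_j$ go back to Widom (1963), and the lower bound in (14) is of the type studied by Chen and Song (2005).

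## 6 Example: The Interval

On $D=(-L,L)$ an exact system can be written down directly. Let $W$ be a nonempty product (4) with all $\beta_i=1$, and put $\theta(\omega)=\sum_i\arctan(a_i\omega)$.

**Theorem 9** *For $j\ge1$, let $\omega_j$ be the solution of $L\omega+\theta(\omega)=\pi j/2$. The Laplace system*

$$
\lambda_j=\omega_j^2,\qquad
\phi_j(x)=\frac{\sin(\omega_jx+\pi j/2)}{\sqrt{L+\theta'(\omega_j)}} \tag{16}
$$

*is exact for $W$.*

The proof, in Appendix A.7, is a sampling argument of the kind introduced by Clark (1972). Setting $\theta=0$ in (16) gives the sine basis of Solin and Särkkä, so the modification amounts to solving one monotone scalar equation per basis function.

The proofs of Theorem 4(a), (b) and Corollary 5 use only exactness for $W$, so these results also hold for (16) with the choice (9). For example, $p=3$ and $q=5$ give $\varepsilon<7\cdot10^{-4}$ for all $\nu\le5/2$ and $\ell\le\ell_{\max}$. The number of frequencies up to $\omega$ is $\lfloor2(L\omega+\theta(\omega))/\pi\rfloor$. It exceeds the count for the interval without any margin by $O(pq\log(2+\ell_{\max}\omega))$.

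## 7 Conclusion and Discussion

The boundary error of the Hilbert space method can be removed while keeping its form. For a Matérn family, condition (8) describes when this can be done exactly, and the Gauss system does it with the fewest terms. For bounded smoothness and length-scale, on a region whose boundary has measure zero, a basis that ignores the hyperparameters is asymptotically as accurate as the Karhunen–Loève basis.

The results are theoretical, and we report no numerical experiments. For $d\ge2$ the basis is defined by an eigenvalue problem for which a stable solver remains to be developed. The constant in (15) refers to Lebesgue measure on $D$, and we do not claim it for other input densities or for the squared exponential covariance function.

## A Proofs of the Theorems

For $g\in\mathcal D$ we write $Q_\psi(g)=\int\psi\,\mathrm d\mu_g$ and $\widetilde Q_\psi(g)=\int\psi\,\mathrm d\widetilde\mu_g$, with positive measures on $[0,\infty)$. If $g\ne0$, then $\mu_g$ is nonzero and absolutely continuous, whereas $\widetilde\mu_g$ is discrete. Hence

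$$
\mu_g\ne\widetilde\mu_g\qquad(g\ne0). \tag{17}
$$

### A.1 Auxiliary Lemmas

**Lemma 10** *Let $\psi,\psi_0\ge0$ with $\psi_0(|\xi|^2)$ integrable, and suppose that $\widetilde Q_\psi\le C\,Q_{\psi_0}$ on $\mathcal D$. Then the series $\widetilde k_\infty$ of $\psi$ converges absolutely on $D\times D$. If $g_n\in\mathcal D$ are mollifications of a finite sum $\sum_ac_a\delta_{x_a}$ with $x_a\in D$, then*

$$
\widetilde Q_\psi(g_n)\to\sum_{a,b}c_ac_b\,\widetilde k_\infty(x_a,x_b).
$$

*Proof* By dominated convergence, $(g_n)$ is a Cauchy sequence for $Q_{\psi_0}$. The vectors $(\psi(\lambda_j)^{1/2}\langle g_n,\phi_j\rangle)_j$ therefore converge in $\ell^2$. Their limit equals the coordinatewise limit $(\psi(\lambda_j)^{1/2}\sum_ac_a\phi_j(x_a))_j$. Absolute convergence follows from the Cauchy–Schwarz inequality. ∎

Thus the identities and inequalities between forms that we prove pass to kernel matrices. Conversely, if $\widetilde k_\infty=k$ pointwise, then the partial sums are bounded by $k(x,x)$, and dominated convergence gives exactness.

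**Lemma 11** *(a) A Laplace system that is exact for a bounded $\psi\ge0$ is exact for $P\psi$, for every polynomial $P$.*

*(b) If all $\beta_i=1$, a Laplace system that is exact for $W$ is exact for $P\prod_{i\in I}(1+a_i^2\lambda)^{-1}$, for every finite set $I$ and polynomial $P$. In particular, it is exact for $\psi=1$.*

*Proof* We have $\langle(-\nabla^2)^ng,\phi_j\rangle=\lambda_j^n\langle g,\phi_j\rangle$. Polarizing $\widetilde Q_\psi=Q_\psi$ at the pair $g$, $(-\nabla^2)^ng$ gives exactness for $\lambda^n\psi$. This proves (a).

By (a), the system in (b) is exact for $W\prod_{i\le N,\,i\notin I}(1+a_i^2\lambda)$. As $N\to\infty$, these functions increase to $\prod_{i\in I}(1+a_i^2\lambda)^{-1}$. Apply monotone convergence to both measures, and then use (a) again. ∎

The next lemma is the main estimate. It shows that at the frequency $\xi$, the space $\mathcal H$ is no larger than the space of functions supported in a set of volume $V(|\xi|)$.

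**Lemma 12** *For every complex-valued $g\in C_c^\infty(D)$ and every $\xi_0\in\mathbb R^d$,*

$$
W(|\xi_0|^2)\,|\hat g(\xi_0)|^2\le V(|\xi_0|)\,Q_W(g).
$$

*Proof* Write $\operatorname{sinc}x=(\sin x)/x$. We use

$$
\operatorname{sinc}^2x\le(1+x^2/3)^{-1}. \tag{18}
$$

This is the inequality $\sin^{-2}x\ge x^{-2}+1/3$. For $0<|x|<\pi$ it follows from the Laurent series of $\sin^{-2}x$, whose coefficients are nonnegative. For $|x|\ge\pi$ the right-hand side is less than one.

Put $b_i=a_i(1+a_i^2|\xi_0|^2)^{-1/2}$, so that $b_i|\xi_0|\le1$. For $\zeta\in\mathbb R^d$ put $r_i=b_i|\zeta|$ and $t_i=\beta_ib_i^2\,\xi_0\cdot\zeta$. Then $|t_i|\le r_i$. By concavity of $y\mapsto y^{\beta_i}$,

$$
\left(\frac{1+a_i^2|\xi_0+\zeta|^2}{1+a_i^2|\xi_0|^2}\right)^{\beta_i}
=\big(1+2b_i^2\,\xi_0\cdot\zeta+r_i^2\big)^{\beta_i}
\le1+2t_i+r_i^2 .
$$

Define

$$
M_i(\zeta)=(1-t_i)\operatorname{sinc}^2(\sqrt3\,r_i).
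$$

Then $M_i(0)=1$. Since $(1-t_i)^2\le1-2t_i+r_i^2$, inequality (18) gives

$$
M_i(\zeta)^2\,(1+2t_i+r_i^2)\le\frac{(1+r_i^2)^2-4t_i^2}{(1+r_i^2)^2}\le1 .
$$

If $W_n$ denotes the product of the first $n$ factors of $W$, it follows that

$$
\prod_{i\le n}M_i(\xi-\xi_0)^2\le\frac{W_n(|\xi|^2)}{W_n(|\xi_0|^2)} . \tag{19}
$$

By the Paley–Wiener theorem, $\operatorname{sinc}(s|\zeta|)$ is the Fourier transform of a distribution supported in the closed ball of radius $s$. Multiplying the transform by a polynomial or translating it does not enlarge this support. The function $g_n$ defined by

$$
\hat g_n(\xi)=\hat g(\xi)\prod_{i\le n}M_i(\xi-\xi_0)
$$

is therefore supported within distance $2\sqrt3\sum_ib_i=\tau(|\xi_0|)$ of the support of $g$. The Cauchy–Schwarz inequality and (19) give

$$
|\hat g(\xi_0)|^2=|\hat g_n(\xi_0)|^2\le V(|\xi_0|)\,\|g_n\|^2\le V(|\xi_0|)\,\frac{Q_{W_n}(g)}{W_n(|\xi_0|^2)} .
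$$

If the product is infinite, let $n\to\infty$ and use dominated convergence. ∎

### A.2 Proof of Theorem 2

Lemma 12 says that $|\hat u(\xi)|^2\le V(|\xi|)\|u\|^2$ for $u=Jg$. Since $V\le V(0)<\infty$, convergence of such functions in $L^2$ implies uniform convergence of their Fourier transforms. The inequality thus extends to the complexification of $\mathcal H$.

Let $u_1,\dots,u_N\in\mathcal V$ be orthonormal in $\mathcal H$. Applying the inequality to $\sum_j\overline{\hat u_j(\xi)}\,u_j$ gives

$$
\sum_{j\le N}|\hat u_j(\xi)|^2\le V(|\xi|).
$$

Jensen's inequality for the probability measures $(2\pi)^{-d}|\hat u_j|^2\,\mathrm d\xi$ then yields

$$
\sum_{j\le N}F(\|\nabla u_j\|^2)\le\frac1{(2\pi)^d}\int F(|\xi|^2)\,V(|\xi|)\,\mathrm d\xi .
$$

With $F(\lambda)=e^{-\lambda}$, this bounds the dimension of the spectral subspace of $A$ for every bounded interval. The spectrum is therefore discrete. Taking the $u_j$ to be eigenvectors proves (b).

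For $g\in\mathcal D$, we have $Jg\in\mathcal V$ and

$$
\langle J(-\nabla^2g),u_j\rangle=\langle\nabla Jg,\nabla u_j\rangle=\lambda_j\langle Jg,u_j\rangle .
$$

Hence $-\nabla^2\phi_j=\lambda_j\phi_j$ holds weakly in $D$, and $\phi_j$ is smooth by elliptic regularity. Parseval's identity in $\mathcal H$ gives

$$
\widetilde Q_W(g)=\sum_j\langle Jg,u_j\rangle^2=\|Jg\|^2=Q_W(g),
$$

which proves (a).

For (c), define $U(Jg)=(W(\lambda_i')^{1/2}\langle g,\phi_i'\rangle)_i$. The competing system is exact for $W$, and by Lemma 11(a) also for $\lambda W$. By closure, $U$ extends to an isometry $\mathcal H\to\ell^2$ with

$$
\|\nabla u\|^2=\sum_i\lambda_i'\,(Uu)_i^2\qquad(u\in\mathcal V). \tag{20}
$$

The span of $u_1,\dots,u_j$ contains a unit vector whose image vanishes in the first $j-1$ coordinates. For this vector, (20) gives $\lambda_j\ge\lambda_j'$.

Suppose that equality holds for all $j$. By (20), the vectors $Uu_j$ with $\lambda_j=\lambda_1$ are supported on the coordinates with $\lambda_i'=\lambda_1$. They span these coordinates because the multiplicities agree. The other $Uu_j$ are orthogonal to them, so the argument can be repeated at the next eigenvalue. Thus $U$ is block diagonal with orthogonal blocks, and $\phi_i'=\sum_j(Uu_j)_i\,\phi_j$. ∎

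### A.3 Proof of Theorem 3

*Existence and extremality.* Under (8), list each $\ell_i$ exactly $\alpha$ times in (4), with all $\beta_i=1$. The Gauss system is exact for every $(1+\ell_i^2\lambda)^{-\alpha}$ by Lemma 11(b).

Conversely, a system that is exact for all these functions is exact for $(1+\ell_i^2\lambda)^{-r}$ with $r=0,\dots,\alpha$, by Lemma 11(a). By partial fractions it is exact for the partial products of $W$, and by dominated convergence for $W$. So Theorem 2(c) applies to it.

For a single Matérn covariance function, apply Theorem 2(a) with $\lceil\alpha\rceil$ equal factors and $\beta_i=\alpha/\lceil\alpha\rceil$.

In the remaining steps we fix $g\ne0$, put $\kappa_i=1/\ell_i$ and contradict (17).

*Integer $\alpha$ and $\sum_i\ell_i=\infty$.* An exact system is exact for $1$ and for each $(\kappa_i^2+\lambda)^{-1}$. Hence $\sigma=\widetilde\mu_g-\mu_g$ is a finite signed measure, and

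$$
G(z)=\int\frac z{z^2+\lambda}\,\mathrm d\sigma(\lambda)
$$

vanishes at every $\kappa_i$. Since $|z/(z^2+\lambda)|\le1/\operatorname{Re}z$, the function $G$ is bounded and holomorphic in $\operatorname{Re}z>\kappa_1/2$. Its zeros violate the Blaschke condition, because $\sum_i1/\kappa_i=\infty$. Thus $G=0$, and $\sigma=0$ by Stieltjes inversion.

*Non-integer $\alpha$ and two length-scales.* Put

$$
\sigma=(\kappa_1^2+\lambda)^{-\alpha}(\widetilde\mu_g-\mu_g),
\qquad
H(\zeta)=\left(\frac{\kappa_1^2+\zeta}{\kappa_2^2+\zeta}\right)^{\alpha}.
$$

By Lemma 11(a), all moments of $\sigma$ and of $H\sigma$ converge absolutely and vanish. The function $H$ is holomorphic off the segment $[-\kappa_2^2,-\kappa_1^2]$, and $H(\infty)=1$. Let $\Gamma$ be a positively oriented circle in the open left half-plane that surrounds the segment. For $\lambda\ge0$,

$$
H(\lambda)=1+\frac1{2\pi\mathrm i}\oint_\Gamma\frac{H(\zeta)}{\lambda-\zeta}\,\mathrm d\zeta .
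$$

Put $C(\zeta)=\int(\lambda-\zeta)^{-1}\mathrm d\sigma(\lambda)$. Because $(\lambda^n-\zeta^n)/(\lambda-\zeta)$ is a polynomial in $\lambda$, we have $\int\lambda^n(\lambda-\zeta)^{-1}\mathrm d\sigma=\zeta^nC(\zeta)$. Therefore

$$
0=\int\lambda^nH\,\mathrm d\sigma=\frac1{2\pi\mathrm i}\oint_\Gamma\zeta^nH(\zeta)C(\zeta)\,\mathrm d\zeta\qquad(n\ge0).
$$

The Laurent series of $HC$ near $\Gamma$ thus has no negative powers, and $HC$ extends holomorphically to the disc. If $C$ were not identically zero, $H$ would extend meromorphically to the disc. This is impossible, since $|H(\zeta)|$ is of order $|\zeta+\kappa_1^2|^\alpha$ near $-\kappa_1^2$ and $\alpha$ is not an integer. Hence $C=0$ and $\sigma=0$.

*The squared exponential.* A system that is exact for $e^{-t\lambda}$ is exact for $e^{-t\lambda}\sum_{n\le N}(s\lambda)^n/n!$. By monotone convergence it is exact for $e^{-(t-s)\lambda}$ whenever $0\le s\le t$. The measures $\mu_g$ and $\widetilde\mu_g$ are then finite, and their Laplace transforms agree on an interval. They are therefore equal. ∎

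### A.4 Proof of Theorem 4

*Exact substitutes for the resolvent.* For $\operatorname{Re}z\ge0$ put

$$
B_n(z)=\prod_{i\le n}\frac{1-\ell_iz}{1+\ell_iz},\qquad B(z)=\lim_{n\to\infty}B_n(z).
$$

Define the rational function $R_n$ by $R_n(-z^2)=\frac12(B_n(z)+B_n(-z))$. Its denominator is $\prod_{i\le n}(1+\ell_i^2\lambda)$. For $\lambda\ge0$ we have $R_n(\lambda)=\operatorname{Re}B_n(\mathrm i\sqrt\lambda)\in[-1,1]$.

For $\operatorname{Re}z>0$ put

$$
\eta_n(z)=\frac{2B_n(z)}{1+B_n(z)^2},\qquad
r_{z,n}(\lambda)=\frac{1-\eta_n(z)R_n(\lambda)}{z^2+\lambda}.
$$

If $B_n(z)\ne0$, the numerator vanishes at $\lambda=-z^2$, because $B_n(-z)=1/B_n(z)$. Otherwise $z=1/\ell_i$ for some $i\le n$, and $\eta_n(z)=0$. In both cases $r_{z,n}$ is a polynomial divided by $\prod_{i\le n}(1+\ell_i^2\lambda)$. By Lemma 11(b), the system is exact for any product of $p$ such functions.

For fixed $z$ we have $|B_n(z)|\le|B_1(z)|<1$. Hence $r_{z,n}$ converges boundedly on $[0,\infty)$ to a function $r_z$ with

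$$
\Big|r_z(\lambda)-\frac1{z^2+\lambda}\Big|\le\frac{|\eta(z)|}{|z^2+\lambda|},
\qquad \eta=\frac{2B}{1+B^2}. \tag{21}
$$

Both $\mu_g$ and $\widetilde\mu_g$ are finite, so the system is exact for every product $r_{z_1}\cdots r_{z_p}$.

*Size of $B$.* Let $|z|\ge1/\ell_{\max}$. The numbers $w_i=\ell_iz$ with $|w_i|<1$ form a geometric sequence whose first term has modulus at least $q/(q+1)$. The sum of their moduli is therefore at least $q$. All other factors of $B$ have modulus at most one.

For real $w\in(0,1)$ we have $(1-w)/(1+w)\le e^{-2w}$. For $|w|<1$ and $|\arg w|\le\pi/3$ we have

$$
\Big|\frac{1-w}{1+w}\Big|^2=1-\frac{4\operatorname{Re}w}{|1+w|^2}\le1-\frac{|w|}2 .
$$

Consequently, for $|z|\ge1/\ell_{\max}$,

$$
|B(z)|\le e^{-2q}\quad(z>0),\qquad |B(z)|\le e^{-q/4}\quad(|\arg z|\le\pi/3). \tag{22}
$$

*Part (a).* First let $\psi=\prod_{s=1}^p(z_s^2+\lambda)^{-1}$ with real $z_s\ge1/\ell_{\max}$, and put $r=\prod_sr_{z_s}$. With $\eta_0=2e^{-2q}<0.28$, (21) and (22) give

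$$
(1-\eta_0)^p\,\psi\le r\le(1+\eta_0)^p\,\psi .
$$

We have $\widetilde Q_r=Q_r$ and $p\log\frac{1+\eta_0}{1-\eta_0}\le2p\eta_0/(1-\eta_0^2)\le\varepsilon$. Hence

$$
e^{-\varepsilon}Q_\psi\le\widetilde Q_\psi\le e^{\varepsilon}Q_\psi .
$$

These inequalities pass to positive mixtures of such $\psi$ by Tonelli's theorem. For $0<\beta<1$,

$$
(\ell^{-2}+\lambda)^{-\beta}=\frac{\sin\pi\beta}\pi\int_0^\infty\frac{s^{-\beta}}{\ell^{-2}+s+\lambda}\,\mathrm ds .
$$

Taking $\beta=\alpha/p$ and raising to the power $p$ shows that (2) is such a mixture when $\alpha<p$. The case $\alpha=p$ is immediate. Lemma 10 now gives (10).

For (11), put $T=1+\ell^2\lambda_{m+1}$. If $\lambda\ge\lambda_{m+1}$, then $1+\ell^2\lambda\ge\frac12(T+\ell^2\lambda)$, and so

$$
(1+\ell^2\lambda)^{-\alpha}\le2^\alpha T^{-\alpha}(1+\ell^2\lambda/T)^{-\alpha}.
$$

The last factor is a Matérn spectral density with length-scale $\ell/\sqrt T$. Its variance is $T^{d/2}$ times that of $(1+\ell^2\lambda)^{-\alpha}$. Applying (10) to it proves (11) for $x=x'$, and the Cauchy–Schwarz inequality gives the general case.

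*Part (b).* Choose $i$ with $\ell\le\ell_i\le2\ell$, and rescale so that $\ell_i=1$. Then we may take $\psi(\lambda)=e^{-t\lambda}$ with $1/8\le t\le1/2$, and $r_1(\lambda)=(1+\lambda)^{-1}$.

Let $\Gamma$ consist of the rays $z=1+se^{\pm\mathrm i\pi/3}$, $s\ge0$. The curve $\zeta=-z^2$ surrounds $[0,\infty)$ and satisfies $\operatorname{Re}\zeta=s^2/2-s-1$. Cauchy's formula on this curve gives

$$
e^{-t\lambda}(1+\lambda)^{p-1}=\int_\Gamma\frac{\mathrm d\chi(z)}{z^2+\lambda},
$$

where $\chi$ is a complex measure whose total variation is bounded in terms of $p$.

On $\Gamma$ we have $|z|\ge1$ and $|\arg z|\le\pi/3$. Hence $|z^2+\lambda|\ge\frac12(1+\lambda)$, and $|\eta(z)|\le1/\sinh(q/4)$ by (22). By Fubini's theorem, the system is exact for $r=r_1^{p-1}\int_\Gamma r_z\,\mathrm d\chi(z)$. By (21),

$$
|r-\psi|\le C_p\,e^{-q/4}\,\psi_0,\qquad\psi_0=(1+\lambda)^{-p}.
$$

The system is exact for $\psi_0$ as well, so $|\widetilde Q_\psi-Q_\psi|\le2C_pe^{-q/4}Q_{\psi_0}$. Apply Lemma 10 to $\delta_x\pm\delta_{x'}$. The claim follows, since the variance of $\psi_0$ is a finite constant depending on $p$ and $d$, while $k(x,x)=(4\pi t)^{-d/2}\ge(2\pi)^{-d/2}$.

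*Part (c).* We have $\sum_i\ell_i=(q+1)\ell_{\max}$. At most $1+(q+1)\log_+(\ell_{\max}\omega)$ of the $\ell_i$ exceed $1/\omega$, and the others sum to at most $(q+1)/\omega$. Therefore

$$
\tau(\omega)\le7pq\,\min\Big\{\ell_{\max},\ \frac{2+\log_+(\ell_{\max}\omega)}\omega\Big\}. \tag{23}
$$

Apply (7) with $F(\lambda)=(2-\lambda/\omega^2)_+$, and use $V\le C_d(R^d+\tau^d)$. The number of eigenvalues up to $\omega^2$ is then at most

$$
C_d\int_0^{\sqrt2\omega}\big(R^d+\tau(s)^d\big)s^{d-1}\,\mathrm ds .
$$

Use the first bound in (23) for $s\le1/\ell_{\max}$ and the second for larger $s$. This gives (12). ∎

### A.5 Proofs of Theorems 6 and 7

We use Weyl's law (Reed and Simon 1978, Section XIII.15). For bounded open $D$ with $|\partial D|=0$, it states that

$$
N_D(\lambda):=\#\{j:\lambda_j(D)\le\lambda\}\sim w\lambda^{d/2},
$$

where $w$ is $(2\pi)^{-d}|D|$ times the volume of the unit ball.

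By Lemma 11(b), a Gauss system with all $\beta_i=1$ is exact for $\psi=1$. Theorem 2(c), applied with $W=1$, therefore gives $\lambda_j\le\lambda_j(D)$. The reverse comparison depends on

$$
E(\Lambda)=\Lambda^{-d/2}\int_{|\xi|^2\le\Lambda}\big(V(|\xi|)-|D|\big)\,\mathrm d\xi .
$$

**Lemma 13** *For every $s\in(0,1/2)$ there are $j_0$ and $e_0>0$, depending only on $D$ and $s$, with the following property. For any Gauss system with all $\beta_i=1$, if $j\ge j_0$ and $E(\lambda_j(D))\le e_0$, then $\lambda_j>(1-2s)\lambda_j(D)$.*

*Proof* Put $\Lambda=\lambda_j(D)$, and let $N\ge N_D$ be the counting function of the system. Inequality (7) with $F(\lambda)=(\Lambda-\lambda)_+$, together with Weyl's law, gives

$$
\int_0^\Lambda(N-N_D)\,\mathrm d\lambda\le\big(E(\Lambda)+o(1)\big)\Lambda^{1+d/2}.
$$

Suppose that $\lambda_j\le(1-2s)\Lambda$. Then $N\ge j$ on $[(1-2s)\Lambda,(1-s)\Lambda]$, so the integral is at least

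$$
s\Lambda\big(j-N_D((1-s)\Lambda)\big)=\Big(sw\big(1-(1-s)^{d/2}\big)+o(1)\Big)\Lambda^{1+d/2}.
$$

Both $o(1)$ terms depend only on $D$ and $s$. The two bounds are incompatible when $j$ is large and $E(\Lambda)$ is small. ∎

*Proof of Theorem 6* By dominated convergence, $\tau(\omega)\to0$ as $\omega\to\infty$. Since $|\partial D|=0$, the bounded function $V$ tends to $|D|$. Hence $E(\Lambda)\to0$, and Lemma 13 gives $\rho_m\to1$.

Exactness for $\psi=1$ means that $\sum_j\langle g,\phi_j\rangle^2=\|g\|^2$. It follows that $\|\phi_j\|_{L^2(D)}\le1$, and that the forms (3) with bounded $\psi$ extend continuously to $L^2(D)$.

The function (2) is convex and decreasing. Let $g$ be a unit vector in the span of the first $j$ Dirichlet eigenfunctions of $D$, extended by zero. Jensen's inequality gives $Q_\psi(g)\ge\psi(\|\nabla g\|^2)\ge\psi(\lambda_j(D))$. By the max–min principle,

$$
\gamma_j\ge\psi(\lambda_j(D)). \tag{24}
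$$

Moreover, $\psi(\lambda_j)\le(\lambda_j(D)/\lambda_j)^\alpha\,\psi(\lambda_j(D))$ for every $\ell$. Therefore

$$
\|\widetilde{\mathcal K}_\infty-\widetilde{\mathcal K}_m\|_1\le\sum_{j>m}\psi(\lambda_j)\le\rho_m^\alpha\sum_{j>m}\gamma_j .
$$

Finally, if the system is exact for $\psi$ and $g$ is orthogonal to $\phi_1,\dots,\phi_{j-1}$, then $Q_\psi(g)\le\psi(\lambda_j)\|g\|^2$. This gives the upper bound in (14). ∎

*Proof of Theorem 7* The system now depends on $m$. Let $j>m$ and $\Lambda=\lambda_j(D)$, so that $q=O(\log\Lambda)$ by Weyl's law. By (23), $V=O(\log^d\Lambda)$ at all frequencies, and $\tau(\omega)=O(\Lambda^{-1/4}\log^2\Lambda)$ for $\Lambda^{1/4}\le\omega\le\Lambda^{1/2}$. Splitting the integral at $|\xi|=\Lambda^{1/4}$ shows that $E(\Lambda)\to0$ as $m\to\infty$, uniformly in $j>m$. Lemma 13 gives $\rho_m\to1$ for these systems too.

Evaluate (10) on an orthonormal eigenbasis of $\widetilde{\mathcal K}_\infty-\mathcal K$ and sum the absolute values. This gives

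$$
\|\widetilde{\mathcal K}_\infty-\mathcal K\|_1\le(e^\varepsilon-1)\operatorname{tr}\mathcal K .
$$

By $\gamma_1\le\psi(0)$ and (24),

$$
\frac{\operatorname{tr}\mathcal K}{\sum_{j>m}\gamma_j}\le1+\frac{m\gamma_1}{\gamma_{m+1}}
\le1+m\big(1+\ell_{\max}^2\lambda_{m+1}(D)\big)^p=O(m^{1+2p/d}),
$$

uniformly in $\nu$ and $\ell$. Our choice of $q$ makes $\varepsilon=5p\,m^{-2-2p/d}$. Together with (13), this bounds the ratio in (15) by $\rho_m^p+O(1/m)$. The ratio is at least one because $\widetilde{\mathcal K}_m$ has rank at most $m$. ∎

### A.6 Proof of Theorem 8

Let $(\lambda_j,\phi_j)$ be the Dirichlet eigenpairs of $\Omega$. For $x\in D$, the ball of radius $\delta$ about $x$ lies in $\Omega$. The mean value property of the Helmholtz equation therefore gives $(h*\phi_j)(x)=\hat h(\sqrt{\lambda_j})\,\phi_j(x)$. Parseval's identity in $L^2(\Omega)$ yields

$$
\|h*g\|^2=\sum_j\hat h(\sqrt{\lambda_j})^2\langle g,\phi_j\rangle^2\qquad(g\in\mathcal D),
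$$

which is exactness for $h*h$.

Now let $(\lambda_j',\phi_j')$ be any exact system, and let $\mathcal S\subset C_c^\infty(\Omega)$ be the span of the functions $h*g$. Polarization in $h$ and in $g$ shows that

$$
U(h*g)=\Big(\hat h\big(\sqrt{\lambda_j'}\big)\langle g,\phi_j'\rangle\Big)_j
$$

defines a linear isometry $\mathcal S\to\ell^2$. It turns $-\nabla^2$ into multiplication by $\lambda_j'$, so (20) holds on $\mathcal S$. The inequality $\lambda_j'\le\lambda_j(\Omega)$ follows as in Appendix A.2, once we know that $\mathcal S$ is dense in $H_0^1(\Omega)$.

Density follows from a classical argument on spherical means (Courant and Hilbert 1962, Chapter VI). Let $T\in H^{-1}(\Omega)$ annihilate $\mathcal S$. Then $x\mapsto T(h(\cdot-x))$ vanishes on $D$, together with all its derivatives. Fix a point of $D$ and take it as the origin.

Let $\mathcal G$ be the class of smooth functions on $\mathbb R$ that vanish on a neighbourhood of $[\delta^2,\infty)$. Differentiation maps $\mathcal G$ onto itself. For $G\in\mathcal G$ and a multi-index $b$, the functional $T$ annihilates $\partial^b[G(|y|^2)]$. This function equals $(2y)^bG^{(|b|)}(|y|^2)$ plus terms of the same kind with lower polynomial degree. By induction, $T$ annihilates $P(y)G(|y|^2)$ for every polynomial $P$ and every $G\in\mathcal G$.

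Given a test function in the open ball of radius $\delta$, choose $G$ with $G(|y|^2)=1$ on its support, and approximate the test function by polynomials in $C^1$. This shows that $T$ vanishes on the ball. These balls cover $\Omega$, so $T=0$. ∎

### A.7 Proof of Theorem 9

Put $\varphi(\omega)=L\omega+\theta(\omega)$. This function is odd and satisfies $L\le\varphi'\le\varphi'(0)$. Define $\omega_j=\varphi^{-1}(\pi j/2)$ for all $j\in\mathbb Z$. Let $\psi$ be the product of the first $n\ge1$ factors of $W$, and write its covariance function as $k(t)$.

The function

$$
\Theta(\omega)=e^{2\mathrm i\varphi(\omega)}=e^{2\mathrm iL\omega}\prod_i\frac{1+\mathrm ia_i\omega}{1-\mathrm ia_i\omega}
$$

is holomorphic in the upper half-plane, where it is bounded by $|e^{2\mathrm iL\omega}|$. Its zeros cancel the poles of $\psi(\omega^2)$ there. For $|t|\le2L$ and integers $r\ge1$, closing the contour therefore gives

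$$
\int_{\mathbb R}\psi(\omega^2)\,e^{\mathrm i\omega t}\,\Theta(\omega)^r\,\mathrm d\omega=0 .
$$

By conjugation, the same holds for $r\le-1$.

Regard $\psi(\omega^2)e^{\mathrm i\omega t}/\varphi'(\omega)$ as a function of $s=\varphi(\omega)$. It is continuous and $O(s^{-2})$, so its $\pi$-periodization is continuous. The integrals above show that all nonconstant Fourier coefficients of the periodization vanish. It therefore equals its mean, which is $2k(t)$. Evaluating it at $s=0$ and $s=\pi/2$ gives

$$
\sum_{j\text{ even}}\frac{\psi(\omega_j^2)\cos\omega_jt}{\varphi'(\omega_j)}
=\sum_{j\text{ odd}}\frac{\psi(\omega_j^2)\cos\omega_jt}{\varphi'(\omega_j)}=2k(t).
$$

By the product formula for sines,

$$
\sum_{j\ge1}\psi(\lambda_j)\phi_j(x)\phi_j(x')
=\frac14\sum_{j\in\mathbb Z}\frac{\psi(\omega_j^2)}{\varphi'(\omega_j)}\Big[\cos\omega_j(x-x')-(-1)^j\cos\omega_j(x+x')\Big]
=k(x-x').
$$

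The system is thus exact for every nonempty partial product of $W$, and by dominated convergence for $W$. ∎
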